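# The Critical Discount Factor for Accountability in Dynamic Networks with Cheap Talk

Claude

*Autonomous unpublished manuscript*

In many distributed systems, a node that receives a service has nothing to offer its provider and may never meet it again. A refusal to serve must then be punished by third parties, who learn of it over links that keep changing. We determine how patient rational agents must be for such punishments to sustain full cooperation when an oblivious adversary chooses the network.

In our model, agents see only their own links, and can only serve or refuse. Costs and benefits are bounded integers that vary by link and round. Control messages are free and can be relayed within a round. A protocol must yield full cooperation on every network when nobody deviates, and must be sequentially rational on every network that the adversary may choose.

For every set of such networks we identify a critical discount factor, given by a discounted form of Hall's matching condition. No protocol exists below it, and one exists at every discount factor above it. The protocol depends on the discount factor but needs no description of the networks. It uses no money, trusted party or computational assumption. A punished agent carries linear combinations of secrets from one punisher to the next. As a result, punishers who cannot talk to each other collect every debt exactly once in expectation.

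## 1 Introduction

Vilaça and Rodrigues [18] asked how dynamic a network can be if rational agents are still to be held accountable for their deviations. An adversary picks the network from a known set $\mathcal G^*$. Following the protocol must be optimal after every history, whichever network was picked. They call such a protocol a $\mathcal G^*$-Oblivious Adversary Perfect Equilibrium ($\mathcal G^*$-OAPE).

*Folk Theorems.* They prove that news of a deviation must be able to reach a punisher in bounded time, a condition called timely punishments. They also give two protocols for sufficiently patient agents. One needs very valuable exchanges. The other needs a well-connected network and knowledge of degrees. Both assume that every exchange benefits both parties, and that punishing costs the punisher as much as cooperating. This leaves open which networks support cooperation, how much patience they require, and what happens when services flow one way.

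*Contributions.* We answer these three questions when control messages are free. We give a necessary condition at each discount factor $\delta$, and prove that it is sufficient at every larger discount factor. We then derive a condition on cuts for patient agents.

*Game Theoretical Model.* We keep the adversary and the solution concept of [18]. We let the adversary also choose costs and benefits, and we remove active punishments. An agent can punish only by refusing to serve, which saves it the cost of serving. In one respect our model is more permissive: control messages cost nothing, and each round has enough steps for them to cross a connected component. We require that agents who all follow the protocol cooperate even on networks outside $\mathcal G^*$. Our negative results use this requirement.

*Necessary and Sufficient Conditions.* Suppose that agent $i$ refuses to serve in some set of interactions. It saves their costs. It risks only the benefits provided by agents who can hear of those refusals without its help. We call a network *$\delta$-solvent* if the discounted saving never exceeds the discounted amount at risk. Necessity follows from an evasive strategy in the style of [18].

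Sufficiency is the main result. Solvency may leave almost no spare capacity for punishment, and the punishers do not know the network. Moreover, others may be unable to check whether a refusal was a justified punishment. We therefore make every refusal cost its author exactly what it saves. This requires that no debt be missed and that none be collected twice.

The following example shows the idea, ignoring discounting. Agent $i$ may have incurred two unit debts. Agent $l$ hears of both and can withhold one unit. Later, one of two agents meets $i$ and can withhold one unit. Agent $l_1$ can hear only of the first debt, and $l_2$ only of the second. If $l$ declares a particular debt paid, the adversary brings in the agent who knows only that debt, and the other debt is lost. If $l$ declares nothing, then a lone first debt is collected by both $l$ and $l_1$.

We attach a random secret $z_k$ to each debt, hidden from $i$. A punisher asks $i$ for the sum of the secrets that the punisher knows, charges one unit for a wrong answer, and reveals the sum. With two debts, $i$ learns $z_1+z_2$ from $l$ and can answer neither $l_1$ nor $l_2$. With only the first debt, $i$ learns $z_1$ and can answer $l_1$. The total is right in both cases. In general, with generic coefficients, the total charge is the rank of a matrix. This rank is the size of a maximum matching between debts and opportunities to punish.

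*Summary of Results.* In the model above:

- Accountability at discount factor $\delta$ requires every network in $\mathcal G^*$ to be $\delta$-solvent (Theorem 1).
- For $\delta_0<\delta$, one protocol enforces accountability at $\delta$ on all $\delta_0$-solvent networks (Theorem 2). This determines the critical discount factor of every $\mathcal G^*$ (Corollary 1).
- Under timely punishments, patient agents can be held accountable if and only if cuts are balanced (Theorem 3). Roughly, an agent must profit from every group whose only access to the rest of the network is through that agent.

*Related work.* The adversarial view of dynamic networks follows Kuhn, Lynch and Oshman [11]. Community enforcement is usually studied under a known matching process [3, 9, 16]. Nava and Piccione [14] treat an unknown but fixed network. Fudenberg and Yamamoto [5] study ex post equilibria with public signals.

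Several works consider a fixed discount factor. Wolitzky [19] characterizes maximum cooperation in public goods games with a known monitoring process. Lippert and Spagnolo [13] pool incentives across the links of a fixed network. Ali and Miller [1] study markets with Poisson meetings. They show that permanent ostracism attains the benchmark of truthful communication when only one side is tempted to cheat, but not when both are. Solvency is an analogous benchmark for adversarial networks, and we approach it even when all agents are tempted. Wolitzky [20] shows that cheap talk replicates public information only on 2-connected networks, whereas physical tokens always do. We have no tokens and allow disconnected networks.

Our tools have earlier sources. Making agents indifferent between their actions comes from Ely and Välimäki [4] and Piccione [15], and was applied to communities by Takahashi [17]. Random authentication keys appear in strategic communication on networks [12]. The relation between generic rank and matchings is due to Edmonds [2]. Linear coding has been used to spread data in dynamic networks [6]. Our averaging over time windows resembles the shifting technique of [8]. To our knowledge, the use of linear coding to meter punishments and the resulting threshold are new.

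## 2 Model

The set of agents is $\mathcal N=\{1,\dots,n\}$, with $n\ge2$. Time is divided into synchronous rounds $t=1,2,\dots$. We fix an integer $W\ge1$.

### 2.1 Pairwise Exchanges

*Evolving graphs.* An evolving graph $G$ specifies an undirected graph $G^t$ on $\mathcal N$ for each round. If $j$ is a neighbour of $i$ in $G^t$, we call $e=(j,t)$ an *$i$-edge* and write $t(e)=t$.

The evolving graph also gives each $i$-edge two integers in $\{0,\dots,W\}$. These are the cost $c(e)$ to $i$ of serving $j$, and the benefit $b(e)$ to $i$ of being served by $j$. The $j$-edge $(i,t)$ has its own two numbers. Zeros allow one-way services and links that carry only messages.

Let $\mathcal G$ be the set of all evolving graphs. Before play begins, the adversary picks $G$ from a nonempty set $\mathcal G^*\subseteq\mathcal G$.

*Actions and information.* At the start of a round, each agent learns who its neighbours are and the four numbers on each of its links. It is told nothing else about $G$.

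A fixed number of communication steps follows. In each step, neighbours exchange free private messages. The protocol fixes the number of steps and the finite message alphabets. Agents may also toss private coins, which we treat as messages to themselves.

Finally, all agents simultaneously decide whether to *serve* or *refuse* each neighbour. Only that neighbour observes the decision. Agents have perfect recall, and $I_i$ denotes an information set of agent $i$.

*Utility.* Agents share a known discount factor $\delta\in(0,1)$. The utility of $i$ is
$$\sum_{i\text{-edges }e}\delta^{t(e)}\Big(b(e)\,\mathbf 1[i\text{ is served on }e]-c(e)\,\mathbf 1[i\text{ serves on }e]\Big).$$
We write $Z=nW/(1-\delta)$. The discounted benefits available to an agent from round $t$ onwards total at most $\delta^tZ$.

### 2.2 Enforcing Accountability

A protocol $\sigma$ is a profile of behavioural strategies. Following [18] and [10], it is a *$\mathcal G^*$-OAPE* if there are beliefs $\mu(\cdot\mid G,I_i)$ with two properties.

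- The beliefs are the limits of the conditional probabilities generated by one sequence of completely mixed protocols converging to $\sigma$.
- For every $G\in\mathcal G^*$, agent $i$ and information set $I_i$ compatible with $G$, the strategy $\sigma_i$ maximizes the expected continuation utility of $i$ against $\sigma_{-i}$.

The protocol *enforces accountability* for $\mathcal G^*$ at $\delta$ if:

**(A1)** In every $G\in\mathcal G$, if all agents follow $\sigma$, then every agent always serves all its neighbours.

**(A2)** It is a $\mathcal G^*$-OAPE at discount factor $\delta$.

Condition (A1) says that an unexpected network never causes a punishment by itself.

## 3 Key Concepts

*Punishment Opportunities.* We adapt this notion from [18] to messages relayed within a round. Fix $G$ and $i$. The *groups* of round $t$ are the connected components of $G^t$ after $i$ is removed.

For a set $X$ of $i$-edges, let $S_1(X)=\emptyset$. Let $S_{t+1}(X)$ be the union of the groups of round $t+1$ that meet
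$$S_t(X)\cup\{j:(j,t)\in X\}.$$
Thus $S_t(X)$ contains the agents who, before acting in round $t$, can have heard of a refusal on $X$ without the help of $i$. These sets increase with $t$. The *punishment opportunities* for $X$ are
$$\mathrm{PO}(X)=\{\,i\text{-edges }(l,t): l\in S_t(X)\,\}.$$
We have $\mathrm{PO}(X)=\bigcup_{e\in X}\mathrm{PO}(e)$. If $f\in\mathrm{PO}(e)$, then $t(f)>t(e)$ and $\mathrm{PO}(f)\subseteq\mathrm{PO}(e)$.

*Solvency.* An evolving graph is *$\delta$-solvent* if, for every agent $i$ and every finite set $X$ of $i$-edges,
$$\sum_{e\in X}\delta^{t(e)}c(e)\;\le\sum_{f\in\mathrm{PO}(X)}\delta^{t(f)}b(f).\tag{1}$$
The *critical discount factor* $\delta^*(\mathcal G^*)$ is the infimum of the $\delta\in(0,1)$ at which every $G\in\mathcal G^*$ is $\delta$-solvent. It is $1$ if there is no such $\delta$.

For example, place $n\ge3$ agents on a ring. On the link $\{i,i+1\}$, only $i$ has something to give, at cost $c>0$ to itself and with benefit $b>c$ to $i+1$. Suppose that this link is present in the rounds congruent to $i$ modulo $n$. Then a refusal can first be punished after $d=n-1$ rounds. If the link is instead present in the rounds congruent to $-i$, the delay is $d=(n-1)^2$. In both cases solvency reduces to $c\le\delta^db$, so $\delta^*=(c/b)^{1/d}$.

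Punishments come strictly after refusals, so any increase in patience creates uniform slack.

**Lemma 1.** *Let $G$ be $\delta_0$-solvent, let $\delta_0<\delta<1$, and put $\gamma=\delta/\delta_0$. For every agent $i$ and finite set $X$ of $i$-edges,*
$$\gamma\sum_{e\in X}\delta^{t(e)}c(e)\le\sum_{f\in\mathrm{PO}(X)}\delta^{t(f)}b(f).$$

*Proof.* For $s\in\mathbb Z$, apply $\delta_0$-solvency to the edges of $X$ in rounds $s$ and later. This gives
$$\sum_{e\in X,\ t(e)\ge s}\delta_0^{t(e)}c(e)\le\sum_{f\in\mathrm{PO}(X),\ t(f)\ge s+1}\delta_0^{t(f)}b(f).$$
Multiply by $\gamma^{s+1}-\gamma^s$ and sum over $s$. The multipliers of $e$ sum to $\gamma^{t(e)+1}$, and those of $f$ sum to $\gamma^{t(f)}$. ∎

## 4 Enforcing Accountability at a Given Discount Factor

### 4.1 Need for Solvency

An agent can refuse on $X$ and then pretend, towards uninformed agents, that it no longer meets the informed ones. The uninformed agents see a correct run on another network, so they keep serving it.

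**Theorem 1.** *If some protocol enforces accountability for $\mathcal G^*$ at $\delta$, then every $G\in\mathcal G^*$ is $\delta$-solvent.*

*Proof.* Fix such a protocol $\sigma$, a graph $G\in\mathcal G^*$, an agent $i$ and a finite set $X$ of $i$-edges. Obtain $G'\in\mathcal G$ from $G$ by deleting the links in $\mathrm{PO}(X)$.

Consider the following deviation in $G$. Agent $i$ runs a copy of $\sigma_i$, showing it only the links of $G'$ and what arrives on them. It carries out the copy's moves, except that it refuses on $X$ without telling the copy. On $\mathrm{PO}(X)$ it sends fixed messages and refuses.

Couple this run with the run of $\sigma$ in $G'$, using the same coins. We claim that, up to the choice of actions in round $t$, every agent outside $S_t(X)\cup\{i\}$ has the same view in both runs. We also claim that the copy has the view that $i$ has in $G'$.

This follows by induction on the steps. In round $t$, these agents and the copy receive messages and actions only from each other, because $S_t(X)$ is a union of groups. The only discrepancy one of them can observe is a refusal on an edge $(j,t)\in X$. In that case $j\in S_{t'}(X)$ for all $t'>t$, so the claim no longer concerns $j$.

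By (A1) applied to $G'$, agent $i$ is served on every $i$-edge outside $\mathrm{PO}(X)$. It pays no cost on $X$. Its gain from deviating is therefore at least the left side of (1) minus the right side. By (A2), this gain is not positive. ∎

### 4.2 A $\mathcal G^*$-OAPE for Solvent Networks

Fix $0<\delta_0<\delta<1$. We define a protocol $\sigma^{\rm code}$. Each agent's debts are recorded in overlapping *ledgers*, one for each starting round $s\in\mathbb Z$. A ledger records a share of the debts from $T$ consecutive rounds and has $L$ further rounds to collect them. It is a matrix whose columns are units of debt and whose rows are units of possible punishment. No agent needs to know the whole matrix.

*Parameters.* Put $\gamma=\delta/\delta_0$ and $\gamma'=(1+\gamma)/2$. Choose positive integers $L$ and then $T$ such that
$$\delta^LZ\le\gamma-\gamma',\qquad H:=T+L<\gamma'T.$$
For a positive integer $Q$, define
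$$q_a=\lfloor Q\delta^a\rfloor\quad(0\le a<T),\qquad r_a=\lceil Q\delta^a/\gamma'\rceil\quad(0<a<H),$$
$$v=\Big(\sum_{0\le a<T}q_a\delta^{-a}\Big)^{-1},\qquad \kappa=v\sum_{0<a<H}r_a\delta^{-a}.$$
As $Q\to\infty$, we have $\kappa\to(H-1)/(\gamma'T)<1$. Fix $Q$ such that $\kappa<1$.

A *column* is a triple $(j,a,k)$ with $j\in\mathcal N$, $0\le a<T$ and $1\le k\le Wq_a$. A *row* is a triple $(l,a,k)$ with $l\in\mathcal N$, $0<a<H$ and $1\le k\le Wr_a$. Rows are ordered by $a$, then $l$, then $k$. Let $R$ and $C$ be the numbers of rows and columns, and put $K=2^{RC+R}$.

A *pattern* $P$ is a set of row–column pairs, which we view as a bipartite graph. For an $R\times C$ matrix $A$, let $A_P$ be obtained by setting the entries outside $P$ to zero. The next lemma is a uniform version of Edmonds' observation [2].

**Lemma 2.** *For every prime $p>C\,2^{RC+C}$, there is an $R\times C$ matrix $A$ over $\mathbb F_p$ with the following property. For every pattern $P$, any set of columns that can be matched to distinct rows in $P$ is linearly independent in $A_P$.*

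*Proof.* Treat the entries of $A$ as variables. For each pattern and each matchable set of columns, fix a matching. Take the determinant of the submatrix of $A_P$ on the matched rows and columns. Distinct permutations give distinct monomials, so this is a nonzero polynomial of degree at most $C$.

There are at most $2^{RC+C}$ such determinants. Their product is a nonzero polynomial of degree less than $p$, so it is nonzero at some point over $\mathbb F_p$. ∎

Fix such $p$ and $A$, with $p$ large enough that $1-K/p\ge\kappa$.

For each row $g$, we also fix a set $\mathcal L_g$ of coefficient vectors. Consider every pattern $P$ and every set $J$ of rows preceding $g$ such that, in $A_P$, row $g$ lies in the span of $J$. For each such pair, put into $\mathcal L_g$ one vector $\lambda$ supported on $J$ with
$$A_P(g,\cdot)=\sum_{h<g}\lambda(h)A_P(h,\cdot).$$
Then $|\mathcal L_g|\le K$. Taking $P$ and $J$ empty shows that $0\in\mathcal L_g$.

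*Ledgers.* Consider ledger $s$ of agent $i$.

- Column $(j,a,k)$ is *active* if $e=(j,s+a)$ is an $i$-edge on which $i$ refuses and $k\le c(e)q_a$. We say that the column belongs to $e$.
- Row $(l,a,k)$ is *active* if $f=(l,s+a)$ is an $i$-edge and $k\le b(f)r_a$. We say that the row belongs to $f$.

Give each active column of ledger $s$ the value $v\delta^s$. Over all ledgers, the columns of a refused edge $e$ have total value
$$\sum_{0\le a<T}v\,\delta^{t(e)-a}\,c(e)\,q_a=\delta^{t(e)}c(e).\tag{2}$$

*The protocol.* In each round $t$, the following is done for every agent $i$ in parallel. We suppress the ledger index on secrets and messages.

1. **Accusation.** Suppose that $i$ refused $j$ in round $t-1$, and let $e=(j,t-1)$. Agent $j$ draws an independent uniform secret $z_g(x)\in\mathbb F_p$ for every ledger, every active column $x$ of $e$ in that ledger, and every row $g$. The accusation consists of $i$, $e$, $c(e)$ and these secrets. Every refusal leads to an accusation, including refusals that the protocol prescribes.

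2. **Gossip.** For $n$ steps, neighbours other than $i$ send each other the accusations against $i$ that they hold from the last $H$ rounds. A gossip message has one field for each agent other than its sender and receiver. An agent keeps only the first accusation it obtains for each $i$-edge, breaking ties by sender.

3. **Receipts.** Let $f=(l,t)$ be an $i$-edge. For every ledger, every active row $h$ of $f$ and every row $g\ge h$, agent $l$ computes
$$y_g(h)=\sum_xA(h,x)\,z_g(x).$$
The sum is over the columns of this ledger in the accusations against $i$ that $l$ holds. For $g>h$, agent $l$ sends $y_g(h)$ to $i$. We call it the *$g$-receipt* of $h$. Agent $l$ keeps $y_h(h)$ private.

4. **Reply.** For every ledger and every active row $g$ of $f$, agent $i$ sends $l$ a vector $w_g$ indexed by the rows $h<g$. The entry $w_g(h)$ is the $g$-receipt of $h$ that $i$ received, or $0$ if $h$ is inactive.

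5. **Action.** Agent $l$ forms the set $\Lambda_g=\{\lambda\cdot w_g:\lambda\in\mathcal L_g\}$. The *charge* for row $g$ of ledger $s$ is
$$\chi_g=\frac{v\,\delta^{s-t}}{1-|\Lambda_g|/p}\;\mathbf 1\big[y_g(g)\notin\Lambda_g\big].$$
Let $\chi(f)$ be the sum of the charges for the active rows of $f$ in all ledgers. Agent $l$ refuses $i$ with probability $\chi(f)/b(f)$, and serves if $b(f)=0$.

Each row $g$ has its own secrets $z_g$, which are used in only one test. The set $\Lambda_g$ contains the answer that the reply implies under every hypothesis about the ledger. The denominator of $\chi_g$ compensates for lucky guesses.

The probabilities are well defined after every history, since
$$\chi(f)\le b(f)\sum_{0<a<H}r_a\,\frac{v\delta^{-a}}{\kappa}=b(f).$$
The expected benefit that $i$ loses on $f$ is exactly $\chi(f)$.

If nobody deviates, induction on the rounds shows that there are no accusations. Indeed, without accusations $y_g(g)=0\in\Lambda_g$, so nobody refuses. Hence (A1) holds.

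### 4.3 Analysis

The proof has three parts. Lemma 3 computes the rank of a ledger. Lemma 4 describes beliefs after arbitrary histories. Lemma 5 shows that the agent pays for precisely the rows that increase the rank.

The *matrix of a ledger* is $A_P$, where $P$ pairs an active row of $f$ with an active column of $e$ whenever $f\in\mathrm{PO}(e)$. A row is *new* if it is not in the span of the preceding rows of this matrix. Inactive rows are zero and hence not new. Whether a row of round $t$ is new depends only on $G$ and on the refusals of $i$ before round $t$.

**Lemma 3.** *Let $G$ be $\delta_0$-solvent. Whatever the refusals of $i$, each ledger of $i$ has as many new rows as active columns.*

*Proof.* Let $Y$ be a nonempty set of active columns of ledger $s$. Let $X$ be the set of edges to which they belong, and put $D=\sum_{e\in X}\delta^{t(e)}c(e)$. Each $e\in X$ has $c(e)\ge1$ and $t(e)<s+T$, so $D\ge\delta^{s+T}$.

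The benefits from round $s+H$ onwards total at most $\delta^{s+H}Z\le(\gamma-\gamma')D$. Let $F$ be the set of edges of $\mathrm{PO}(X)$ before round $s+H$. By Lemma 1,
$$\sum_{f\in F}\delta^{t(f)}b(f)\ge\gamma'D.$$
Every $f\in F$ has $s<t(f)<s+H$, and each of its active rows is adjacent in $P$ to a column of $Y$. The number of rows adjacent to $Y$ is therefore at least
$$\sum_{f\in F}b(f)\,r_{t(f)-s}\ \ge\ Q\delta^{-s}D\ \ge\ \sum_{e\in X}c(e)\,q_{t(e)-s}\ \ge\ |Y|.$$

Hall's theorem [7] states that one side of a finite bipartite graph can be matched into the other if each of its subsets has at least as many neighbours as elements. So the active columns can be matched to distinct rows. By Lemma 2, their number is the rank of $A_P$, which is also the number of new rows. ∎

*Beliefs.* We perturb $\sigma^{\rm code}$ by making the following replacements independently.

- With probability $\varepsilon$, each action is replaced by a fair coin toss.
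- With probability $\varepsilon$, each receipt and each entry of a reply is replaced by a uniform element of $\mathbb F_p$.
- With probability $\zeta=\exp(-1/\varepsilon)$, each gossip field is replaced by a uniform element of its alphabet.

The perturbed protocols are completely mixed and converge to $\sigma^{\rm code}$ as $\varepsilon\to0$. For the analysis, we *mark* the replaced receipts and gossip fields. Agents do not see the marks.

There are countably many finite marked histories, including the part of $G$ seen so far. Hence all conditional probabilities given $G$ and $I_i$ converge along some sequence $\varepsilon\to0$. Let $\mu$ be the limit. Forgetting the marks gives consistent beliefs.

The *account* of $i$ consists of the secrets in accusations against $i$, the gossip fields about $i$, the receipts sent to $i$, and the replies of $i$. The prescribed moves in this account depend only on $G$, on the refusals of $i$, and on earlier moves in the account. The prescribed actions towards $i$ depend only on $G$ and this account. Within its own account, $i$ sees only the receipts and its replies.

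Suppose that no gossip field about $i$ is marked. After the gossip of round $t$, the accusation for a refused edge $e$ from the last $H$ rounds is then held by exactly the agents in $S_t(e)$. So, for active rows $h$ of a ledger with matrix $A_P$,
$$y_g(h)=A_P(h,\cdot)\cdot z_g.\tag{3}$$

Now fix $G$, $i$ and $I_i$. An active row of a ledger of $i$ is *open* if $i$ has not yet sent its reply for that row. This includes the active rows of future rounds.

**Lemma 4.** *With probability one under $\mu(\cdot\mid G,I_i)$:*

*(a) No gossip field about $i$ is marked.*

*(b) For every open row $g$, the rows whose $g$-receipts have arrived unmarked span all rows whose $g$-receipts have arrived.*

*Proof.* (a) Let $M$ bound the number of actions, receipts and gossip fields so far. The probability of a marked history is a product with one factor per move. Fix all actions, all moves in other accounts, and the replies of $i$, compatibly with $I_i$.

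The factors for the other accounts and for the replies do not depend on how the history is completed within $I_i$. The product of the action factors lies between $(\varepsilon/2)^M$ and $1$.

The remaining factors define a probability distribution on the secrets, gossip and receipts in the account of $i$. Under it, the probability of some marked gossip field is at most $M\zeta$. The probability that no gossip field is marked and the receipts agree with $I_i$ is at least $(1-\zeta)^M(\varepsilon/p)^M$, because all receipts may have been replaced.

Summing over the fixed data, the odds of marked gossip about $i$ given $I_i$ are at most
$$M\zeta\,(1-\zeta)^{-M}\,(2p/\varepsilon^2)^M.$$
This tends to zero.

(b) Condition on the event in (a). Row $g$ has not been tested, so $z_g$ has affected only the gossip about $i$ and the $g$-receipts. An unmarked gossip field contributes the factor $1-\zeta$, whatever its prescribed content. Thus the conditional law of $z_g$ and of the marks on the $g$-receipts is determined by those receipts.

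Let $E$ be the set of rows whose $g$-receipts have arrived. Call $J\subseteq E$ *consistent* if some value of $z_g$ produces, through (3), the observed receipts of the rows in $J$. The conditional probability that $J$ is the set of unmarked rows is zero if $J$ is inconsistent. Otherwise it is proportional to
$$(1-\varepsilon)^{|J|}\,(\varepsilon/p)^{|E\setminus J|}\,p^{-\operatorname{rank}J}.$$
The limit is therefore supported on consistent sets of maximum size. Such a set spans $E$, since adding a row outside its span would preserve consistency. ∎

**Lemma 5.** *Start from $\mu(\cdot\mid G,I_i)$. Let $i$ follow any strategy while the others follow $\sigma^{\rm code}$. For every open row $g$ of ledger $s$ that belongs to round $t$,*
$$\delta^t\,\mathbb E[\chi_g]\ \ge\ v\delta^s\,\Pr[g\text{ is new}],$$
*with equality if $i$ follows $\sigma^{\rm code}_i$.*

*Proof.* By Lemma 4(a), equation (3) holds throughout the run. Agent $i$ cannot disturb it, because it sends no gossip about itself. Condition on the view of $i$ when it replies for $g$, and on the reply. These determine $\Lambda_g$ and the rows of $A_P$ up to $g$.

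Suppose that $g$ is new. Then there is a vector $u$, supported on columns activated before round $t$, such that
$$A_P(h,\cdot)\cdot u=0\quad\text{for all }h<g,\qquad A_P(g,\cdot)\cdot u=1.$$
For $\alpha\in\mathbb F_p$, replace $z_g$ by $z_g+\alpha u$, both where it is drawn and in the gossip. This changes no receipt. No action so far depends on $z_g$, since $g$ has not been tested.

The replacement is therefore a bijection on marked histories that preserves the view of $i$. It preserves the perturbed probabilities up to $I_i$, hence their limit, and also the probabilities of all later moves up to the reply. It adds $\alpha$ to $y_g(g)$. So $y_g(g)$ is conditionally uniform, and it misses $\Lambda_g$ with probability $1-|\Lambda_g|/p$. The conditional expectation of $\delta^t\chi_g$ is exactly $v\delta^s$, whatever the reply.

Suppose that $g$ is not new. The charge is nonnegative, and we show that it is zero if $i$ follows the protocol. Let $J$ be the set of active rows $h<g$ whose $g$-receipts are unmarked. All receipts sent after $I_i$ are unmarked. By Lemma 4(b), $J$ spans all rows preceding $g$, and hence also row $g$.

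Let $\lambda\in\mathcal L_g$ be the vector chosen for $(P,J)$. Since $w_g(h)=y_g(h)$ for $h\in J$, equation (3) gives $\lambda\cdot w_g=y_g(g)$. Thus $\chi_g=0$. ∎

We can now prove the main result.

**Theorem 2.** *Let $0<\delta_0<\delta<1$. The protocol $\sigma^{\rm code}$, which depends only on $n$, $W$, $\delta_0$ and $\delta$, enforces accountability at $\delta$ for every set $\mathcal G^*$ of $\delta_0$-solvent evolving graphs.*

*Proof.* We have checked (A1) and constructed consistent beliefs. Fix $G\in\mathcal G^*$, an agent $i$ and an information set $I_i$ in round $m$. Call a quantity *constant* if it does not depend on the continuation strategy of $i$. For a given strategy, let
$$\Sigma=\mathbb E\sum_{e\text{ refused by }i,\ t(e)\ge m}\delta^{t(e)}c(e)$$
be the expected saving. The expected continuation utility is
$$U=\sum_{i\text{-edges }f,\ t(f)\ge m}\delta^{t(f)}\big(b(f)-c(f)-\mathbb E[\chi(f)]\big)+\Sigma .$$
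All sums converge absolutely.

The expected charges for rows whose replies have already been sent are constant. Let $\nu_s$ be the number of open new rows of ledger $s$. By Lemma 5,
$$U\le\text{constant}+\Sigma-\sum_sv\delta^s\,\mathbb E[\nu_s],\tag{4}$$
with equality under $\sigma^{\rm code}_i$.

By Lemma 3, $\nu_s$ is the number of active columns of ledger $s$ minus the number of its new rows that are not open. The latter number is determined by $G$ and $I_i$. So is the number of active columns from rounds before $m$. Hence $\nu_s$ is the number of active columns from rounds $m$ and later, plus a constant. This constant is zero for all but finitely many $s$.

By (2), the last sum in (4) therefore equals $\Sigma$ plus a constant. The right side of (4) is constant, and $\sigma^{\rm code}_i$ attains it. This proves (A2). ∎

**Corollary 1.** *For every $\mathcal G^*$, accountability can be enforced at every $\delta\in(\delta^*(\mathcal G^*),1)$ and at no $\delta<\delta^*(\mathcal G^*)$. Moreover,*
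$$\delta^*(\mathcal G^*)=\sup_{G\in\mathcal G^*}\delta^*(\{G\}).$$

*Proof.* The first sentence follows from Theorems 1 and 2. The formula holds because, by Lemma 1, a graph that is solvent at one discount factor is solvent at all larger ones. ∎

So, among protocols satisfying (A1), tailoring a protocol to each network does not lower the worst-case threshold.

### 4.4 Complexity

The protocol uses $n+2$ communication steps per round. Agents keep accusations and receipts for $H$ rounds, and rounds can be encoded by their age. Message size and memory are therefore bounded independently of $G$ and of time. The construction is not efficient: the parameters grow quickly as $\delta_0$ approaches $\delta$, and each test enumerates up to $K$ vectors.

## 5 Enforcing Accountability with Patient Agents

We now express the condition $\delta^*<1$ without discounting. Fix $G$ and $i$. For $S\subseteq\mathcal N\setminus\{i\}$, let $b_t(S)$ and $c_t(S)$ be the total benefit and cost of the $i$-edges to $S$ in round $t$. The set $S$ is *cut off* during an interval if it is a union of groups in every round of the interval.

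We say that $\mathcal G^*$ has *balanced cuts* if there are $\theta>1$ and $B\ge0$ with the following property. For every $G\in\mathcal G^*$, agent $i$, and set $S$ cut off during an interval $[m,m']$,
$$\sum_{t=m}^{m'}b_t(S)\ \ge\ \theta\sum_{t=m}^{m'}c_t(S)-B.$$

Call an $i$-edge *substantive* if $b(e)+c(e)>0$. We say that $\mathcal G^*$ has *timely punishments* if there is an integer $\rho\ge1$ such that, in every $G\in\mathcal G^*$ and for every $i$, each substantive $i$-edge has a substantive punishment opportunity at most $\rho$ rounds later. This is the condition of [18], adapted to our model.

**Theorem 3.**

*(a) If accountability can be enforced for $\mathcal G^*$ at some $\delta<1$, then $\mathcal G^*$ has balanced cuts. If, in addition, every substantive edge has positive cost, then $\mathcal G^*$ has timely punishments.*

*(b) If $\mathcal G^*$ has balanced cuts and timely punishments, then accountability can be enforced at every $\delta\in(\delta_0,1)$, where*
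$$\delta_0=1-\frac{\theta-1}{(\theta+1)\,\rho\,(1+nB+2nW)}.$$

*Proof.* (a) By Theorem 1, every $G\in\mathcal G^*$ is $\delta$-solvent. Let $S$ be cut off during $[m,m']$, and write $b_t=b_t(S)$ and $c_t=c_t(S)$. For $m\le t\le m'+1$, put
$$V_t=\sum_{\tau=t}^{m'}\delta^{\tau-t}(b_\tau-c_\tau)+\delta^{m'+1-t}Z.$$

For $t\le m'$, let $X$ be the set of $i$-edges to $S$ in rounds $t,\dots,m'$. Up to round $m'$, the set $\mathrm{PO}(X)$ contains only edges to $S$ from rounds after $t$. So (1) gives $c_t\le\delta V_{t+1}$. Hence $V_t=b_t-c_t+\delta V_{t+1}\ge0$. Summing over $t$ and using $V_{m'+1}=Z$,
$$\sum_{t=m}^{m'}(b_t-c_t)=V_m-Z+(1-\delta)\sum_{t=m}^{m'}V_{t+1}\ \ge\ -Z+\frac{1-\delta}{\delta}\sum_{t=m}^{m'}c_t.$$
So cuts are balanced with $\theta=1/\delta$ and $B=Z$.

Next, choose $\rho$ such that $\delta^{\rho+1}Z<1$. If $c(e)\ge1$, then (1) for $X=\{e\}$ forces a punishment opportunity with positive benefit within $\rho$ rounds.

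(b) By Theorem 2, it suffices to prove $\delta_0$-solvency. Let $X$ be a finite set of $i$-edges. Removing edges of zero cost can only shrink $\mathrm{PO}(X)$, so we may assume that $X$ is nonempty and has only edges of positive cost. Let $m$ be its first round.

For $a\ge1$, let $\bar b_a$ and $\bar c_a$ be the total benefit and cost of the edges of $\mathrm{PO}(X)$ up to round $m+a$. The increasing sets $S_t(X)$ split these rounds into at most $n$ intervals. On each interval the set is constant and cut off. Balanced cuts therefore give $\bar b_a\ge\theta\bar c_a-nB$. Applying timely punishments repeatedly, starting from an edge of $X$ in round $m$, gives $\bar b_a+\bar c_a\ge\lfloor a/\rho\rfloor$.

With $\omega=(\theta-1)/(\theta+1)$, we obtain
$$\bar b_a-\bar c_a=\omega(\bar b_a+\bar c_a)+(1-\omega)(\bar b_a-\theta\bar c_a)\ \ge\ \frac{\omega a}{\rho}-1-nB.$$
Summation by parts now yields
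$$\begin{aligned}\sum_{f\in\mathrm{PO}(X)}\delta_0^{t(f)-m}\big(b(f)-c(f)\big)&=(1-\delta_0)\sum_{a\ge1}\delta_0^a(\bar b_a-\bar c_a)\\&\ge\delta_0\Big(\frac{\omega}{\rho(1-\delta_0)}-1-nB\Big)=2\delta_0nW\ge nW,\end{aligned}$$
since $\delta_0\ge1/2$.

An edge of $X$ outside $\mathrm{PO}(X)$ must be the first edge of $X$ with its partner. There are fewer than $n$ such edges. Therefore
$$\sum_{e\in X}\delta_0^{t(e)}c(e)\le nW\delta_0^m+\sum_{f\in\mathrm{PO}(X)}\delta_0^{t(f)}c(f)\le\sum_{f\in\mathrm{PO}(X)}\delta_0^{t(f)}b(f).\qquad∎$$

When every exchange benefits both parties, as in [18], cuts are automatically balanced. The condition matters once some relationships run at a loss.

## 6 Discussion

With free control messages, the patience needed for accountability is determined by who can hear of a refusal and how much they can withhold. Uncertainty about the network, the temptation to refuse under the pretext of punishing, and the need to coordinate punishers do not raise the threshold. This is compatible with the distinguishability results of [18], which concern costly messages and protocols that do not depend on the utilities.

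Several questions remain. We do not settle the case $\delta=\delta^*$. Our equilibrium relies on exact indifference, so it needs the exact discount factor and payoffs. It is not designed to resist collusion, since an accomplice could leak secrets. Costly control messages may raise the threshold. Finally, if (A1) were required only on $\mathcal G^*$, agents who know that an interaction took place could demand proof of service, much as with the tokens of [20]. Theorem 2 would still hold, but the threshold could be lower.
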